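\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Recovering the Typical Set of a Gaussian Mixture\\ with an Ensemble of Two Learned Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detecting anomalies by typicality requires a typical set, and in practice that set has to be learned. Laine and Tomlin proposed intersecting the typical sets of several learned densities, in order to obtain a region that lies inside the true typical set and still holds most of the data. We determine how much training data this goal requires when the base distribution is a mixture of a fixed number $M\ge2$ of Gaussians in $d$ dimensions, with well-conditioned covariances, weights bounded below, and no separation assumed. The density can be learned from about $d^2$ samples. We prove that every method needs $\Omega(d^{M+1})$ samples to recover the typical set, and that intersecting the typical sets of two learned mixtures succeeds with $O(d^{M+1})$. A single learned mixture needs $\Omega(d^{2M-1})$, so for $M\ge3$ the ensemble is better by a power of the dimension. The two mixtures bracket the true density at every point, which gives error bounds for the ensemble test against all alternatives at once.
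\end{abstract}

\section{Introduction}

A system that flags unfamiliar inputs is valuable only if it can be trusted on inputs that nobody anticipated. A natural design is to fit a density to the training data and to accept an input when its negative log-likelihood is near the entropy of the fit \citep{nalisnick}. However, a density is trained and evaluated on average over ordinary data, and an average says little about any particular anomaly.

\citet{laine} studied this difficulty on high-dimensional Gaussian mixtures. They observed that the typical set of a learned mixture can extend far outside the true one, and they proposed accepting only the points that are typical for every member of an ensemble. Their aim was an acceptance region contained in the true typical set and carrying nearly all of its probability. Their theorems give conditions on KL divergences under which typical sets overlap or fail to overlap, and they left error bounds for the ensemble test open. Three basic questions remain. How much data does such a region require? Is an ensemble really better than one well-trained model? How many members does it need?

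We answer these questions for mixtures of $M$ Gaussians in $\R^d$. Our contributions are as follows.
\begin{itemize}
\item We prove that recovering the typical set from the inside has sample complexity $\Theta(d^{M+1})$, with no logarithmic gap. The exponent grows with $M$, whereas for density estimation it stays at $2$. The lower bound holds for every procedure, with unlimited computation.
\item We prove that an ensemble of two models attains this rate, and we bound both of its error rates by those of a test that knows the true density.
\item We prove that a single learned mixture needs $\Omega(d^{2M-1})$ samples, however it is trained, even if it has exponentially many components.
\item We prove that with fewer than a small multiple of $d^M$ samples, every learned test can be almost as bad as guessing, against a Gaussian alternative that the true typical set detects reliably.
\end{itemize}

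\section{Preliminaries}

For a density $p$ on $\R^d$ with differential entropy $h_p$, the typical set of width $\epsilon$ for batches of $n$ points is
\[
T^{(n)}_\epsilon(p)=\Big\{(x_1,\dots,x_n):\Big|-\frac1n\sum_{i=1}^n\log p(x_i)-h_p\Big|<\epsilon\Big\}.
\]
We omit the superscript when $n=1$, and use the same letter for a density and its distribution. The standard Gaussian density is $\phi$. For any Gaussian, $\log p(X)$ has variance $d/2$, so the natural width for a single point is of order $\sqrt d$.

\subsection{Hypothesis Testing}

A test of the hypothesis that a batch was drawn from $p$ is an acceptance region $\cA$. Its type I error is $\alpha=p^n(\cA^{\mathsf c})$, and its type II error against an alternative $\tilde p$ is $\beta=\tilde p^n(\cA)$. We call $\cA=T^{(n)}_\epsilon(p)$ the \emph{oracle test}. A learned region that is contained in the oracle's region has no larger type II error against any alternative. The following definition makes the goal of \citet{laine} precise.

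\begin{definition}
A possibly randomized procedure that maps $N$ independent samples to a set $\cA\subset\R^d$ \emph{recovers the typical set} of width $\epsilon$ over a class $\cG$ if, for every $p\in\cG$, with probability at least $0.9$ over samples from $p$,
\[
\cA\subset T_\epsilon(p)\qquad\text{and}\qquad p(\cA)\ge p(T_\epsilon(p))-0.1 .
\]
\end{definition}

\subsection{Density Learning for Gaussian Mixtures}

A Gaussian $g=\cN(\mu_g,\Sigma_g)$ is \emph{$\kappa$-regular} if $\kappa^{-1}I\preceq\Sigma_g\preceq\kappa I$. Throughout, $\cG$ is the class of mixtures $\sum_g\pi_g\,g$ of at most $M\ge2$ such Gaussians with all $\pi_g\ge\pi_0$. The means are unrestricted, and components may be arbitrarily close to each other. For the lower bounds we take $\kappa\ge2$, and we take $\pi_0$ to be at most $4^{-M}$ and at most the smallest weight of the $M$-point Gauss--Hermite rule.

The bound on the weights excludes a trivial obstacle. A component of weight $e^{-d/4}$ placed at a typical point of $\phi$ is never sampled in practice, yet it raises the log-density there by about $d/4$.

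Density estimation in this class is well understood. \citet{ashtiani} show that any mixture of $M$ Gaussians can be learned to total variation error $t$, with probability $1-\gamma$, from $Md^2t^{-2}\operatorname{polylog}(Md/t\gamma)$ samples.

\section{Case Study on Synthetic Distributions}\label{sec:case}

Let $(z_j,\pi_j)_{j\le M}$ be the nodes and weights of the Gauss--Hermite rule, the discrete distribution that shares its first $2M-1$ moments with $\cN(0,1)$. For a unit vector $u$ and a small $\eta>0$, put
\begin{equation}\label{eq:pu}
p_u=\sum_{j=1}^M\pi_j\,\cN\big(\sqrt\eta\,z_ju,\;I-\eta uu^\top\big).
\end{equation}
This mixture is within $3\eta^{2M}$ of $\phi$ in KL divergence. It differs from $\phi$ mainly by having a lighter tail in the direction $u$. That might seem irrelevant to typical points. But every typical point $x$ of $\phi$ lies $\sqrt d$ standard deviations out in its own direction $u=x/|x|$, and there the two log-densities differ by about $\eta d$. To accept $x$ safely, a learner has to rule out this $p_u$ for $\eta$ of order $\epsilon/d$.

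\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold whenever $3\sqrt d\le\epsilon\le cd$ and $2\le M\le\epsilon/6$.
\begin{enumerate}
\item[(a)] Every procedure that recovers the typical set of width $\epsilon$ over $\cG$ has $N\ge cd\,(cd/\epsilon)^{2M}$.
\item[(b)] Suppose $N\le c\,(cd/\epsilon)^{2M}$ and $n=1$. For every procedure there are $p\in\cG$ and a Gaussian $\tilde p$ for which both errors of the oracle test are at most $100d/\epsilon^2$, while the learned test has $\E[\alpha+\beta]\ge0.9$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:lowerproofs}.\end{proof}

At the natural width, the two bounds are of order $d^{M+1}$ and $d^M$. When $\epsilon$ and $M$ are small constant multiples of $d$, they are exponential in $d$.

A second example is harder still for a learner that commits to one model. Two mixtures can have different largest variances along one axis and yet share their first $4M-3$ moments. Their typical sets are then disjoint far out along that axis. The typical set of a single mixture is a shell that has to extend into that region, so the learner is forced to choose between them.

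\begin{theorem}\label{thm:single}
For every $\kappa'\ge1$ there is $c=c(M,\kappa')>0$ such that the following holds for $1\le\epsilon\le cd$. Suppose a procedure outputs a width $\epsilon'>0$ and a mixture $q$ of at most $e^{d/4}$ Gaussians, with covariances $\succeq I/\kappa'$ and arbitrary weights. If $T_{\epsilon'}(q)\subset T_\epsilon(p)$ with probability at least $0.9$ for every $p\in\cG$, then $N\ge c\,(d/\epsilon)^{4M-2}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:lowerproofs}.\end{proof}

An intersection of two shells can avoid the disputed region altogether. The next section shows that this is enough to reach the bound of Theorem~\ref{thm:lower}(a).

\section{Typical Sets of Ensembles of Two Learned Densities}\label{sec:method}

For Gaussians $g,g'$, write $m=\mu_g-\mu_{g'}$ and $A=\Sigma_g-\Sigma_{g'}$, and define
\[
\rho(g,g')=|m|+\|A\|_F^{1/2},\qquad \Gamma(g,g')=mm^\top+(A^2)^{1/2}.
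\]
Then $\rho$ is a metric and $\|\Gamma\|_F\le\rho^2$. For $q\in\cG$, the directions in which its components disagree are recorded by
\begin{equation}\label{eq:S}
S=\sum_{g\ne g'}\frac{\Gamma(g,g')}{\rho(g,g')^2},\qquad\text{which satisfies}\quad \|S\|_F\le M^2,\quad \tr S\le M^2\sqrt d .
\end{equation}
The sum runs over pairs of distinct components of $q$. Given a tolerance $\tau$, the method has the following steps. Section~\ref{sec:upperproof} specifies them fully.
\begin{enumerate}
\item From half of the data, learn a rough estimate $p_0\in\cG$. Group its components into clusters of nearly identical Gaussians, and for each cluster build a bounded weight function that singles it out.
\item From the other half, fit $q\in\cG$ near $p_0$ whose entropy and cluster-weighted one-dimensional projections agree with the data.
\item Set $B=\omega\big(\frac\tau dI+S\big)$ for a small constant $\omega$, and $L=1+2\kappa(1+M^2)$. In each cluster of $q$ pick one component $\cN(\mu,\Sigma)$. Form $q_+$ and $q_-$ by giving the total weight of that cluster to
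\begin{equation}\label{eq:pm}
\cN(\mu,\;\Sigma+2B)\qquad\text{and}\qquad \cN\big(\mu,\;(\Sigma^{-1}+L\Sigma^{-1}B\Sigma^{-1})^{-1}\big),
\end{equation}
respectively.
\item Accept on $\cA_n=T^{(n)}_{\epsilon-2\tau}(q_-)\cap T^{(n)}_{\epsilon-2\tau}(q_+)$.
\end{enumerate}

The method rests on a distinction between two kinds of direction. Where a cluster of $q$ looks like one Gaussian, any other mixture of $M$ Gaussians is exposed within $2M$ moments, so the data determine every variance to accuracy $(d/N)^{1/(2M)}$. Where the components of $q$ disagree, the data may not do so. However, these directions can be read off from $q$, and by \eqref{eq:S} they account for little of a typical point's length. The two models are made to differ in exactly these directions, and the intersection removes the rare points that extend far along them.

\begin{theorem}\label{thm:upper}
For every $\gamma\in(0,1)$ there is $C=C(M,\kappa,\pi_0,\gamma)$ such that the following holds. Let $d\ge C$, $\gamma\sqrt d\le\tau\le d$ and
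\[
N\ge C\,d\,(d/\tau)^{2M}+d^2(\log d)^C .
\]
For every $p\in\cG$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:bracket}
e^{-\tau}q_-\le p\le e^{\tau}q_+\ \text{ on all of }\R^d,\qquad |h_{q_\pm}-h_p|\le\tau,\qquad \KL(p\Vert q_\pm)\le C\tau^2/d .
\end{equation}
On this event, for all $n\ge1$ and $\epsilon>4\tau$,
\begin{equation}\label{eq:errors}
\cA_n\subset T^{(n)}_\epsilon(p)\qquad\text{and}\qquad p^n\big(T^{(n)}_{\epsilon-4\tau}(p)\setminus\cA_n\big)\le C\tau/d .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Fix $M,\kappa,\pi_0$ and $k\ge3$, and let $\epsilon=k\sqrt d$. As $d\to\infty$, the number of samples needed to recover the typical set over $\cG$ is $\Theta(d^{M+1})$, and an ensemble of two mixtures attains it. A single mixture as in Theorem~\ref{thm:single} needs $\Omega(d^{2M-1})$.
\end{corollary}

Both are proved in Section~\ref{sec:upperproof}. Statement \eqref{eq:errors} is an error bound for the multi-typicality test of \citet{laine}. Against every alternative, its type II error is at most that of the oracle test of width $\epsilon$. Its type I error is at most that of the oracle test of width $\epsilon-4\tau$, plus $C\tau/d$.

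The corollary shows that a third member would improve the sample size by at most a constant factor. The second member matters because typicality is two-sided: $q_-$ excludes the points that are too unlikely, and $q_+$ excludes those that are too likely.

\section{Related Work}

The problem and the intersection rule come from \citet{laine}, who build on the typicality test of \citet{nalisnick} and the ensemble score of \citet{choi}. \citet{zhang} argue that small estimation errors can explain the failures of likelihood-based detection, and Theorem~\ref{thm:lower} shows that such errors are unavoidable even in a small, correctly specified family. \citet{lelan} question density-based detection when the density is known, whereas we take the oracle test as the target. A separation between learning a distribution and learning its score appears in \citet{score}.

The closest technical work concerns parameter estimation for mixtures. \citet{heinrich} and \citet{wu} obtain optimal rates in one dimension by comparing moments, and \citet{doss} do so for location mixtures in high dimension. \citet{bui} gives sharp dimension-dependent rates for an unknown common covariance, and separation-dependent rates for location-scale mixtures appear in \citet{sep}. By Theorem~\ref{thm:single}, plugging in a parameter estimate cannot attain the rate of Corollary~\ref{cor} when $M\ge3$, however good the estimator is. Our upper bound instead confines each covariance to a data-dependent matrix interval of small trace (Lemma~\ref{lem:key}).

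Several ingredients are borrowed. The mixtures \eqref{eq:pu} are the parallel pancakes that \citet{dks} use for statistical query lower bounds, and the same quadrature construction appears in \citet{wu}. The pair behind Theorem~\ref{thm:single} is a moment-matching construction of the kind used by \citet{heinrich}. Lemma~\ref{lem:dual} is a dual form of the strong observability of \citet{liu}, whose generating function we use, and Lemma~\ref{lem:ident} is a qualitative form of robust identifiability \citep{bakshi}. Lemma~\ref{lem:moment} concerns the polynomial system of \citet{ho}, whose exact order \citet{bui} attributes to Zhang and Zhang (2026). We derive the half we need from the zero-counting bound of \citet{kmv}.

\section{Conclusion}

For Gaussian mixtures, recovering the typical set costs far more data than learning the density. Intersecting two learned typical sets is optimal up to a constant factor, and for three or more components a single learned mixture falls short by a power of the dimension.

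The results are statistical. The constant in Theorem~\ref{thm:upper} comes from compactness arguments, we give no efficient implementation, and our two models are constructed deliberately instead of by random restarts. The lower bounds concern single test points, and Theorem~\ref{thm:lower} uses non-diagonal covariances, so it does not apply to the diagonal model in the experiment of \citet{laine}. We have not determined whether $d^{2M-1}$ samples suffice for a single model.

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:single}}\label{sec:lowerproofs}

Theorem~\ref{thm:lower} uses three properties of the mixtures \eqref{eq:pu}.

\begin{lemma}\label{lem:pu}
Let $\eta\le1/20$ and $d\ge15$.
\begin{enumerate}
\item[(i)] $\KL(p_u\Vert\phi)\le3\eta^{2M}$.
\item[(ii)] $h_{p_u}\le h_\phi$, and $\log p_u$ has variance at most $0.9d$ under $p_u$.
\item[(iii)] If $t=u^\top x$ satisfies $\eta t^2\ge64M$, then $\log(p_u(x)/\phi(x))\le1-\eta t^2/4$.
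\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:pu}]
The distribution $p_u$ is standard Gaussian on $u^\perp$, and independently has law $\nu=\sum_j\pi_j\cN(\sqrt\eta z_j,1-\eta)$ along $u$.

(i) By Mehler's formula, $\chi^2(p_u\Vert\phi)=\sum_{r\ge1}\eta^r\big(\sum_j\pi_j\He_r(z_j)\big)^2/r!$, where $\He_r$ is the Hermite polynomial. The terms with $r<2M$ vanish. Cram\'er's inequality states $|\He_r(z)|\le1.09\sqrt{r!}\,e^{z^2/4}$. The Gauss rule underestimates the integral of any function with nonnegative $2M$-th derivative, so $\sum_j\pi_je^{z_j^2/4}\le\sqrt2$. Hence $\KL\le\chi^2\le2.4\eta^{2M}/(1-\eta)$.

(ii) The covariance of $p_u$ is $I$, which gives the entropy bound. We have $\nu\le1$, and Jensen's inequality gives $-\log\nu(t)\le t^2+1$. Since $\E_\nu t^4\le3$, the variance of $\log p_u$ is at most $d/2+6$.

(iii) The log-ratio of the $j$-th component to $\phi$ is
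\[
\frac{-\eta t^2+2\sqrt\eta z_jt-\eta z_j^2}{2(1-\eta)}-\frac12\log(1-\eta).
\]
The zeros of $\He_M$ satisfy $|z_j|\le2\sqrt M$, so $2\sqrt\eta|z_jt|\le\eta t^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypothesis forces $d\ge9/c^2$, so $d$ is as large as we need. A spherical cap $\{v:u^\top v\ge1/2\}$ has measure at most $e^{-d/8}$. Hence there is a set $\mathcal U$ of at least $e^{d/8}$ unit vectors at pairwise distance at least $1$. By Sudakov's minoration \citep{lt} there is an absolute $c_1\in(0,1/2]$ such that $\E_\phi\max_{u\in\mathcal U'}u^\top X\ge2c_1\sqrt d$ for every $\mathcal U'\subset\mathcal U$ of size at least $e^{d/16}$. For such $\mathcal U'$, Gaussian concentration gives
\begin{equation}\label{eq:sudakov}
\phi\big(u^\top x<c_1\sqrt d\ \text{ for all }u\in\mathcal U'\big)\le e^{-c_1^2d/2}<1/2 .
\end{equation}
Set $\eta=12\epsilon/(c_1^2d)$, which is at most $1/20$ when $c$ is small. If $u^\top x\ge c_1\sqrt d$, Lemma~\ref{lem:pu}(iii) gives $\log(p_u(x)/\phi(x))\le-2\epsilon$. Since $h_{p_u}\le h_\phi$,
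\begin{equation}\label{eq:half}
T_\epsilon(\phi)\cap T_\epsilon(p_u)\subset\{x:u^\top x<c_1\sqrt d\}.
\end{equation}
Chebyshev's inequality gives $p_u(T_\epsilon(p_u)^{\mathsf c})\le0.9d/\epsilon^2\le0.1$ and $\phi(T_\epsilon(\phi)^{\mathsf c})\le d/(2\epsilon^2)\le0.06$.

(a) Let $\mathcal E_u$ be the event that $\cA\subset T_\epsilon(p_u)$ and $p_u(\cA)\ge0.8$. It has probability at least $0.9$ when the samples come from $p_u$. By Pinsker's inequality $\TV(p_u,\phi)\le0.01$. So on $\mathcal E_u$ the set $\cA\cap T_\epsilon(\phi)$ has $\phi$-measure above $1/2$, and it lies in the half-space \eqref{eq:half}. By \eqref{eq:sudakov}, fewer than $e^{d/16}$ of the events $\mathcal E_u$, $u\in\mathcal U$, can occur together. Therefore some $\mathcal E_u$ has probability at most $e^{-d/16}$ when the samples come from $\phi$. Data processing now gives
\[
3N\eta^{2M}\ge N\,\KL(p_u\Vert\phi)\ge0.9\,d/16-\log2\ge d/20 .
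\]

(b) Draw $Z\sim\phi$ and let $u=Z/|Z|$, $p=p_u$ and $\tilde p=\cN(Z/\sqrt2,I/2)$. The average of $\tilde p$ over $Z$ is $\phi$. For $c$ small, Pinsker's inequality gives $\TV(p_u^{N+1},\phi^{N+1})\le0.01$. Replacing $p_u$ by $\phi$ therefore changes each expected error by at most $0.01$. After the replacement, the two errors sum to exactly $1$ on average over $Z$. Thus $\E[\alpha+\beta]\ge0.98$ on average over $Z$.

By \eqref{eq:half}, the oracle accepts $\tilde X\sim\tilde p$ only if $\tilde X\notin T_\epsilon(\phi)$ or $u^\top\tilde X<\sqrt d/2$. Given $Z$, we have $u^\top\tilde X\sim\cN(|Z|/\sqrt2,1/2)$. So the oracle's type II error averages to at most $d/(2\epsilon^2)+e^{-\Omega(d)}\le d/\epsilon^2$, and it exceeds $100d/\epsilon^2$ for a set of $Z$ of probability at most $0.01$. Since $\alpha+\beta\le2$, some $Z$ outside that set has $\E[\alpha+\beta]\ge0.9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
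We first show that $T_{\epsilon'}(q)$ always contains a point with $x_1^2\ge d/(2\kappa')$. By concavity $\sum_g\pi_gh_g\le h_q$, and $\sum_g\pi_g\log(1/\pi_g)\le d/4$. So some component has $h_g+\log(1/\pi_g)\le h_q+d/4$, and then
\[
-\log q(x)\le h_q-d/4+\kappa'|x-\mu_g|^2/2\le h_q\qquad\text{if }|x-\mu_g|^2\le d/(2\kappa').
\]
Move from $\mu_g$ parallel to the first axis, away from the hyperplane $x_1=0$. Since $q\to0$, there is a point at distance at least $\sqrt{d/(2\kappa')}$ from $\mu_g$ where $-\log q=h_q$. This is the required point.

For $(2M-1)\eta\le1/2$ and $i\in\{0,1\}$, let
\[
\nu_i=2^{2-2M}\sum_{\substack{0\le j\le2M-1\\ j\equiv i\ (\mathrm{mod}\ 2)}}\binom{2M-1}{j}\,\cN(0,1+j\eta),\qquad p^{(i)}=\nu_i\otimes\cN(0,I_{d-1})\in\cG .
\]
Below, $C$ depends only on $M$. The difference $\nu_0-\nu_1$ is a multiple of a finite difference of order $2M-1$ in the variance, so
\[
|\nu_0(t)-\nu_1(t)|\le C\eta^{2M-1}(1+t^2)^{2M-1}e^{-t^2/3}.
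\]
Also $\nu_1(t)\ge e^{-t^2/2}/C$. Hence $\KL(p^{(0)}\Vert p^{(1)})\le\chi^2(\nu_0\Vert\nu_1)\le C\eta^{4M-2}$.

The largest variance in $\nu_1$ exceeds the largest in $\nu_0$ by $\eta$, so $\log(\nu_1(t)/\nu_0(t))\ge\eta t^2/5-C$. The two entropies differ by at most $1$. Take $\eta=10\kappa'(2\epsilon+1+C)/d$, which is admissible when $c$ is small. Then no point with $x_1^2\ge d/(2\kappa')$ belongs to both $T_\epsilon(p^{(0)})$ and $T_\epsilon(p^{(1)})$. The events $T_{\epsilon'}(q)\subset T_\epsilon(p^{(i)})$ are therefore disjoint, and the two laws of the sample are at total variation distance at least $0.8$. Pinsker's inequality gives $CN\eta^{4M-2}\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{sec:upperproof}

No constant in this section depends on $d$. Distances between Gaussians are measured by $\rho$, and $\|\cdot\|$ is the operator norm. We use three standard facts about $\kappa$-regular Gaussians $g,g'$ and nonzero polynomials $P$ of degree at most $D$.
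\begin{itemize}
\item[(G1)] $\|\sqrt g-\sqrt{g'}\|_2^2\le\KL(g\Vert g')\le C_\kappa(|\mu_g-\mu_{g'}|^2+\|\Sigma_g-\Sigma_{g'}\|_F^2)$.
\item[(G2)] $\|P\|_{L^j(g)}\le C_{j,D}\|P\|_{L^2(g)}$ by hypercontractivity, and $g(|P|\le t\|P\|_{L^2(g)})\le C_Dt^{1/D}$ by \citet{cw}.
\item[(G3)] If $\rho(g,g')\le R$, then $\|P\|_{L^j(g')}\le C_{j,D,\kappa,R}\|P\|_{L^2(g)}$. Indeed, the Gaussian integral $\int(g'/g)^{1+c}g$ is at most $C_{\kappa,R}$ for $c=1/(2\kappa^2)$, so H\"older's inequality and (G2) apply.
\end{itemize}
The first two lemmas construct the weight functions of Step 1.

\begin{lemma}\label{lem:dual}
Let $f_1,\dots,f_k$ be $\kappa$-regular Gaussians with pairwise distances in $[\lambda,2/\lambda]$. There is a polynomial $W$ such that
\[
\E_{f_i}[WP]=\one\{i=1\}\,\E_{f_i}P\qquad\text{for all $i$ and all $P$ of degree at most $D$},
\]
and whose degree and $L^2(f_1)$ norm are bounded in terms of $k,\kappa,D,\lambda$.
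\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
After an affine change of variables, which changes distances by bounded factors, $f_1=\phi$ and $f_i=\cN(m_i,I+A_i)$. Let $P_i$ be polynomials of degree at most $D$ with $\sum_i\|P_i\|^2_{L^2(f_i)}=1$, and put $\nu=\sum_iP_if_i$. It suffices to find constants $D',c$ such that, for all such $P_i$,
\begin{equation}\label{eq:obs}
\sum_{|J|\le D'}\frac1{J!}\Big(\int\He_J\,\nu\Big)^2\ge c,
\end{equation}
where $J$ runs over multi-indices. Indeed, consider the map sending $W\in L^2(\phi)$ of degree at most $D'$ to its projections onto the polynomials of degree at most $D$ in the spaces $L^2(f_i)$. Inequality \eqref{eq:obs} says that its adjoint is bounded below. So the map has a bounded right inverse, which we apply to $(1,0,\dots,0)$.

For $y\in\mathbb C^d$,
\[
\Lambda(y):=\sum_J\frac{y^J}{J!}\int\He_J\,\nu=\int e^{y^\top x-y^\top y/2}\nu(x)\,dx=\sum_i\tilde P_i(y)\,e^{m_i^\top y+y^\top A_iy/2}.
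\]
Here, if $P_i=\sum_Jc_J\He_J((I+A_i)^{-1/2}(x-m_i))$, then $\tilde P_i(y)=\sum_Jc_J((I+A_i)^{1/2}y)^J$.

Let $G$ be a standard complex Gaussian vector. Its monomials are orthogonal with $\E|G^J|^2=J!$. So the left side of \eqref{eq:obs} is the expected sum of squared moduli of the Taylor coefficients of $t\mapsto\Lambda(tG)$ up to order $D'$. For a homogeneous polynomial of degree $r$, the mean square at $G$ is $r!$ times the squared Frobenius norm of its symmetric tensor. The substitution $y\mapsto(I+A_i)^{1/2}y$ changes this by a bounded factor. Writing $\tilde P_{i,r}$ for the homogeneous parts of $\tilde P_i$, each of the variables
\[
\sum_{i,r}|\tilde P_{i,r}(G)|^2\qquad\text{and}\qquad|(m_i-m_j)^\top G|^2+|G^\top(A_i-A_j)G|^2\quad(i\ne j)
\]
therefore has its mean between two positive constants. They are polynomials of bounded degree in real Gaussians. By (G2) and Markov's inequality, with probability at least $1/2$ they all lie in a fixed interval $[c',C']$ with $c'>0$.

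On that event $\Lambda(tG)=\sum_iR_i(t)e^{a_it+b_it^2}$, with $a_1=b_1=0$ and polynomials $R_i$ of degree at most $D$. The parameters lie in a fixed compact set on which the pairs $(a_i,b_i)$ are distinct and the $R_i$ are not all zero. Such exponentials are linearly independent over the polynomials, so some Taylor coefficient is nonzero at each point of the set. By compactness there are $D'$ and $c$ such that the squared moduli of the coefficients up to order $D'$ sum to at least $2c$ throughout the set. This proves \eqref{eq:obs}.
\end{proof}

\begin{lemma}\label{lem:select}
Given $k,\kappa,D$ and $\zeta\in(0,1)$, there are $\delta_*>0$ and $C$ with the following property. For every list of at most $k$ $\kappa$-regular Gaussians there are $\delta\in[\delta_*,\zeta]$, a sublist of \emph{centers}, and a function $W_f:\R^d\to[-C,C]$ for each center $f$, such that:
\begin{enumerate}
\item[(i)] Each listed Gaussian is within $\delta$ of a center, and distinct centers are at least $10\delta$ apart.
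\item[(ii)] $W_f$ is a polynomial of degree at most $C$, clipped to an interval and multiplied by the indicator of a set defined by at most $4k$ quadratic inequalities.
\item[(iii)] Let $f,f'$ be centers and $\ell=1+\rho(f,f')$. If $g$ is a $\kappa$-regular Gaussian with $\rho(g,f')\le\delta^{1/3}\ell$, then $\|W_f\|_{L^2(g)}\le C\ell^{-D}$, and for all $P$ of degree at most $D$,
\[
\big|\E_g[W_fP]-\one\{f=f'\}\E_gP\big|\le\zeta\ell^{-D}\|P\|_{L^2(g)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:select}]
\emph{Scales.} Put $\lambda_0=\zeta$, and choose $\lambda_{j+1}\le\lambda_j/150$ small enough, in terms of $\lambda_j,k,\kappa,D,\zeta$ only, for the estimates below. The sets $(\lambda_{j+1},\lambda_j)\cup(1/\lambda_j,1/\lambda_{j+1})$ are disjoint. So for some $j\le k^2$, no distance between listed Gaussians falls in the $j$-th set. Put $\lambda=\lambda_j$, $\delta=\lambda_{j+1}$ and $\delta_*=\lambda_{k^2+1}$. Take as centers a maximal sublist with pairwise distances above $\delta$. Two distinct centers are then either \emph{near}, with distance in $[\lambda,1/\lambda]$, or \emph{far}, with distance at least $1/\delta$. This gives (i).

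\emph{Separating far centers.} For far $f,f'$ let $R=\rho(f,f')$. Let $e$ be $\mu_{f'}-\mu_f$ scaled to unit length, and let $U$ be $\Sigma_{f'}-\Sigma_f$ scaled to unit Frobenius norm, with zero left as zero. Define
\begin{gather*}
F_1(x)=e^\top(x-\mu_f),\qquad F_2(x)=\langle U,(x-\mu_f)(x-\mu_f)^\top-\Sigma_f\rangle,\\
E_{f,f'}=\{|F_1|\le R/10,\ |F_2|\le R^2/10\}.
\end{gather*}
Let $g$ be $\kappa$-regular and within $R/50$ of $f$ or $f'$. Under $g$, the standard deviations of $F_1$ and $F_2$ are $O(1)$ and $O(R)$. By (G2), they stay within $R/50$ and $R^2/50$ of their means except with probability $O(R^{-2D-4})$.

If $g$ is close to $f$, the means are at most $R/50$ and $(R/50)^2$ in absolute value. Suppose $g$ is close to $f'$. If $|\mu_{f'}-\mu_f|\ge R/5$, then $\E_gF_1\ge0.18R$. Otherwise $\|\Sigma_{f'}-\Sigma_f\|_F\ge0.64R^2$, and $\E_gF_2\ge(0.64-0.02^2-0.22^2)R^2\ge R^2/2$. Thus
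\begin{equation}\label{eq:cell}
\begin{aligned}
g(E_{f,f'}^{\mathsf c})&=O(R^{-2D-4})&&\text{if }\rho(g,f)\le R/50,\\
g(E_{f,f'})&=O(R^{-2D-4})&&\text{if }\rho(g,f')\le R/50 .
\end{aligned}
\end{equation}

\emph{The function.} Apply Lemma~\ref{lem:dual} to $f_1=f$ and the centers near it, obtaining $W$. Let $W_f$ be $W$ clipped to $[-1/\delta,1/\delta]$, times the indicator of the intersection of $E_{f,f''}$ over all $f''$ far from $f$. This gives (ii).

To prove (iii), first let $f'$ be far from $f$. For small $\delta$ we have $\delta^{1/3}\ell\le R/50$, so \eqref{eq:cell} gives $\|W_f\|_{L^2(g)}=O(\delta^{-1}R^{-D-2})=O(\delta\ell^{-D})$. Both claims follow, the second by Cauchy--Schwarz.

Now let $f'$ be near or equal to $f$. Then $\ell\le2/\lambda$, and the first claim follows from boundedness. Also $\rho(g,f)\le3/\lambda\le1/(50\delta)$. By Lemma~\ref{lem:dual},
\[
\E_g[W_fP]-\one\{f=f'\}\E_gP=\E_g[(W_f-W)P]+\int(W-\one\{f=f'\})P\,(g-f').
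\]
By (G3), \eqref{eq:cell} and Markov's inequality, $g(W_f\ne W)\le C_\lambda\delta$. Since $|W_f-W|\le|W|$, H\"older's inequality bounds the first term by $C_\lambda\delta^{1/4}\|P\|_{L^2(g)}$. By Cauchy--Schwarz and (G3), the second is at most $C_\lambda\|\sqrt g-\sqrt{f'}\|_2\|P\|_{L^2(g)}$, which by (G1) is at most $C_\lambda\delta^{1/3}\|P\|_{L^2(g)}$. The constants $C_\lambda$ do not depend on $\delta$, so for $\delta$ small the sum is at most $\zeta(\lambda/2)^D\|P\|_{L^2(g)}$.
\end{proof}

\begin{lemma}\label{lem:ident}
For every $\delta'>0$ there is $t>0$ such that, if $p,q\in\cG$ and $\TV(p,q)\le t$, then each component of either mixture is within $\delta'$ of a component of the other.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:ident}]
Apply Lemma~\ref{lem:select} to the components of both mixtures, with $\zeta=\min(\delta'/2,\pi_0/4)$. Suppose the components within $\delta$ of some center $f$ all come from $p$. Then (iii) with $P=1$ gives $\E_pW_f-\E_qW_f\ge\pi_0-2\zeta\ge\pi_0/2$. This is impossible for small $t$, because $|W_f|\le C$. The same holds with $p$ and $q$ exchanged.
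\end{proof}

Define polynomials $H_r$ by $e^{mt+at^2/2}=\sum_rH_r(m,a)t^r/r!$. They satisfy $H_r(\lambda m,\lambda^2a)=\lambda^rH_r(m,a)$.

\begin{lemma}\label{lem:moment}
There is $c=c(M,\pi_0)>0$ with the following property. Take at most $M$ weights $\pi_j\in[\pi_0,1]$ and real pairs $(m_j,a_j)$, and let $s=\max_j(m_j^2+|a_j|)$. Then $|\sum_j\pi_jH_r(m_j,a_j)|\ge cs^{r/2}$ for some $1\le r\le2M$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:moment}]
By homogeneity and compactness, it suffices to show that the sums cannot all vanish when $s=1$. Suppose they do, and normalize the weights to sum to one. Then $F=\sum_j\pi_j\cN(m_j,2+a_j)-\cN(0,2)$ is orthogonal to all polynomials of degree at most $2M$. It is nonzero, since distinct Gaussian densities are linearly independent.

\citet{kmv} prove that a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ zeros. Sign changes survive small perturbations of the variances, so $F$ changes sign at most $2M$ times. Some nonzero polynomial $P$ of degree at most $2M$ therefore has $PF\ge0$, and $\int PF>0$. This is a contradiction.
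\end{proof}

We now specify the first two steps of the method. Fix $\zeta\in(0,1/4)$ and $p_0\in\cG$. Apply Lemma~\ref{lem:select} to the components of $p_0$, with $k=M$, $D=2M+1$, and $\kappa^3$ in place of $\kappa$. Let $t_*$ be given by Lemma~\ref{lem:ident} for $\delta'=\delta_*$. It does not depend on $p_0$. Call $q\in\cG$ \emph{compatible} if $\TV(q,p_0)\le t_*$. Each component of a compatible mixture is within $2\delta$ of exactly one center $f$, and we say that it lies in \emph{cluster} $f$. A compatible mixture has a component in every cluster.

Let $\cF$ consist of the functions
\[
F(x,z)=W_f\big(x-v\,(w^\top x+w_0-z)\big)\,e^{\mathrm iu^\top x},
\]
where $f$ is a center, $v,w\in\R^d$, $w_0\in\R$ and $|u|\le\sqrt\kappa$. In every expectation or empirical average of $F$, the argument $z$ is an independent $\cN(0,1)$ variable attached to $x$.

\begin{lemma}\label{lem:uniform}
For $p\in\cG$, let $\hat\E$ be the average over $N$ samples from $p$ that are independent of $p_0$. Then $\E\sup_{F\in\cF}|\hat\E F-\E_pF|\le C\sqrt{d/N}$.
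\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Symmetrize, and split the Rademacher sum according to the component $g$ that generated each sample. Within a component, $e^{\mathrm iu^\top\mu_g}$ factors out and has modulus one. The real and imaginary parts of what remains are products of functions from two bounded classes.

The first class consists of the $W_f$ factors. By Lemma~\ref{lem:select}(ii), their subgraphs are described by a bounded number of polynomial inequalities of bounded degree in $2d+1$ parameters. Such a family has VC dimension $O(d)$ \citep{gj}, so by Dudley's entropy bound its expected Rademacher supremum is $O(\sqrt{dN})$. The second class consists of the cosines or sines of $u^\top(x-\mu_g)$, and the contraction principle \citep{lt} gives it the same bound. The identity $4ab=(a+b)^2-(a-b)^2$ and another contraction give the bound for the products.
\end{proof}

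The next lemma is the main step. In each cluster $f$ of a compatible $q$, fix a component $b_f$. Write
\[
Q_w(g,g')=\big(w^\top(\mu_g-\mu_{g'})\big)^2+\big|w^\top(\Sigma_g-\Sigma_{g'})w\big|\le w^\top\Gamma(g,g')w .
\]
We will use that, for symmetric $A$ and positive definite $B$,
\begin{equation}\label{eq:AB}
-B\preceq A\preceq B\quad\Longrightarrow\quad|Aw|^2\le\|B\|\,w^\top Bw .
\end{equation}
This follows from $\|B^{-1/2}AB^{-1/2}\|\le1$.

\begin{lemma}\label{lem:key}
Let $\omega\in(0,1)$, and let $\zeta$ be small enough in terms of $M,\kappa,\pi_0,\omega$. Suppose $p$ and $q$ are compatible and $\sup_{F\in\cF}|\E_pF-\E_qF|\le\Delta\le1$. Let $S$ be the matrix \eqref{eq:S} of $q$. Then every component $g$ of $p$, in cluster $f$ say, satisfies
\[
Q_w(g,b_f)\le C\Delta^{1/M}+\omega\,w^\top Sw\qquad\text{for all unit vectors }w .
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:key}]
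In this proof $K$ and $c$ denote constants depending only on $M,\kappa,\pi_0,\omega$, while $C$ may also depend on $\zeta$.

\emph{The worst direction.} Let $\theta$ be the maximum of $Q_w(g,b_f)-\omega w^\top Sw$ over all $f,g,w$ as in the statement. We may assume $\theta>0$. Fix a maximizer $(f,g_*,w)$, write $b=b_f$, and put
\[
s=Q_w(g_*,b)=\theta+\omega\,w^\top Sw\le16\delta^2\le1 .
\]
It is enough to prove $s\le C\Delta^{1/M}$.

Let $\sigma(g,g')=Q_w(g,g')+|(\Sigma_g-\Sigma_{g'})w|^2$, which obeys the triangle inequality up to a factor $2$. For a component $g$ of $q$, we have $\Gamma(g,b)\preceq\rho(g,b)^2S$, and so
\begin{equation}\label{eq:qcomp}
\sigma(g,b)\le(1+\kappa)\,w^\top\Gamma(g,b)w\le K\rho(g,b)^2s .
\end{equation}
For a component $g$ of $p$ in any cluster $f'$, maximality of $\theta$ gives $Q_w(g,b_{f'})\le s$ and $\pm(\Sigma_g-\Sigma_{b_{f'}})\preceq\theta I+\omega S$. By \eqref{eq:AB}, $\sigma(g,b_{f'})\le Ks$. Hence every component $g$ of $p$ or $q$ in cluster $f'$ satisfies
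\begin{equation}\label{eq:sigma}
\sigma_g:=\sigma(g,b)\le K\ell^2s,\qquad\ell=1+\rho(f,f').
\end{equation}

\emph{Resampling one coordinate.} Put $\bar w=w/(w^\top\Sigma_bw)^{1/2}$, $v=\Sigma_b\bar w$ and $\Pi=I-v\bar w^\top$. For $X\sim g$ and an independent $Z'\sim\cN(0,1)$, define
\[
Z=\bar w^\top(X-\mu_b),\qquad Y=X-v(Z-Z').
\]
Write $A=\Sigma_g-\Sigma_b$, $m_g=\bar w^\top(\mu_g-\mu_b)$ and $a_g=\bar w^\top A\bar w$, so that $Z\sim\cN(m_g,1+a_g)$.

The law $\tilde g$ of $Y$ has mean $\mu_g-m_gv$ and covariance $\Pi\Sigma_g\Pi^\top+vv^\top$. Since $\Pi\Sigma_b\Pi^\top+vv^\top=\Sigma_b$, this covariance lies between $\kappa^{-2}\Sigma_b$ and $\kappa^2\Sigma_b$, so $\tilde g$ is $\kappa^3$-regular. It differs from $\Sigma_g$ by $\Pi A\Pi^\top-A$, whose Frobenius norm is at most $K|Aw|$. Thus, for $\zeta$ small,
\[
\rho(\tilde g,f')\le2\delta+K(\sigma_g^{1/2}+\sigma_g^{1/4})\le K\sqrt\delta\,\ell\le\delta^{1/3}\ell ,
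\]
and Lemma~\ref{lem:select}(iii) applies to $\tilde g$.

Knowing $Y$ is the same as knowing $(\Pi X,Z')$. The vector $\Pi X$ lies in $w^\perp$, where its covariance is at least $\kappa^{-1}I$. Its covariance with $Z$ is $\Pi A\bar w$, because $\Pi\Sigma_b\bar w=0$. Therefore the conditional law of $Z$ given $Y$ is $\cN(\xi,1+\psi)$, where $\xi$ is an affine function of $Y$, $\psi=a_g-\operatorname{Var}\xi$ is a constant in $[-1,\kappa^2]$, and $\E\xi^2+|\psi|\le K\sigma_g$.

\emph{Isolating the cluster.} For $t\in[0,1]$ define
\[
\Phi_g(t)=e^{t^2/2}\,\E\big[W_f(Y)e^{\mathrm itZ}\big]=\E\big[W_f(Y)\,e^{\mathrm it\xi-\psi t^2/2}\big].
\]
For $r\le2M+1$, the $r$-th derivative of $e^{\mathrm it\xi-\psi t^2/2}$ is at most $K(|\xi|+|\psi|^{1/2})^r$ in modulus. By \eqref{eq:sigma}, its $L^2(\tilde g)$ norm is at most $K\ell^rs^{r/2}$. At $t=0$ it equals $\mathrm i^rH_r(\xi,\psi)$, a polynomial in $Y$ of degree at most $r$, with mean $\mathrm i^rH_r(m_g,a_g)$. For $1\le r\le2M$, Lemma~\ref{lem:select}(iii) now gives
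\begin{equation}\label{eq:Phi}
\big|\Phi_g^{(r)}(0)-\one\{f'=f\}\,\mathrm i^rH_r(m_g,a_g)\big|\le K\zeta s^{r/2},\qquad\sup_{[0,1]}\big|\Phi_g^{(r+1)}\big|\le Cs^{r/2}.
\end{equation}

\emph{Extracting moments.} Let $\Phi=\sum_{g\in p}\pi_g\Phi_g-\sum_{g\in q}\pi_g\Phi_g$. Up to a constant of modulus one, $W_f(Y)e^{\mathrm itZ}$ is a member of $\cF$ evaluated at $(X,Z')$. So $|\Phi|\le2\Delta$ on $[0,1]$. The $r$-th forward difference of $\Phi$ at $0$ with step $t_0\le1/(2M)$, divided by $t_0^r$, is an average of $\Phi^{(r)}$ over $[0,rt_0]$. Taking $t_0$ to be a small constant and using \eqref{eq:Phi},
\[
|\Phi^{(r)}(0)|\le2^{r+1}t_0^{-r}\Delta+Ct_0s^{r/2}\le C\Delta+\zeta s^{r/2}.
\]
The components of $q$ in cluster $f$ have $m_g^2+|a_g|\le K\delta^2s$ by \eqref{eq:qcomp}, so for them $|H_r(m_g,a_g)|\le K\zeta s^{r/2}$. Combining these bounds with \eqref{eq:Phi},
\[
\Big|\sum_{g\in p,\ g\text{ in cluster }f}\pi_gH_r(m_g,a_g)\Big|\le C\Delta+K\zeta s^{r/2},\qquad1\le r\le2M .
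\]
The sum includes $g_*$, for which $m_{g_*}^2+|a_{g_*}|\ge s/\kappa$. By Lemma~\ref{lem:moment}, the left side is at least $cs^{r/2}$ for some $r$ in this range. If $K\zeta\le c/2$, we conclude that $s\le C\Delta^{2/r}\le C\Delta^{1/M}$.
\end{proof}

\begin{lemma}\label{lem:bracket}
Let $b=\cN(\mu,\Sigma)$ and $g$ be $\kappa$-regular. Let $B\succ0$ satisfy $\|B\|\le1+M^2$ and $Q_w(g,b)\le w^\top Bw$ for all $w$. Let $b_+,b_-$ be the Gaussians \eqref{eq:pm}. Then there is $K_0=K_0(M,\kappa)$ such that, with $\tau_0=K_0(1+\tr B)$,
\[
e^{-\tau_0}b_-\le g\le e^{\tau_0}b_+\qquad\text{and}\qquad|h_{b_\pm}-h_g|\le\tau_0 .
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:bracket}]
Write $g=\cN(\mu+m,\Sigma+A)$, so that $mm^\top\pm A\preceq B$. The absolute eigenvalues of $A$ sum to at most $\tr B$. So the log-determinants of the covariances of $g,b_+,b_-$ are all within $O(\tr B)$ of $\log\det\Sigma$. This bounds the entropies and the normalizing constants, and it remains to compare exponents.

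Since $2B-A\succeq B\succeq mm^\top$, the exponent of $g$ exceeds that of $b_+$ by at most $\frac12m^\top(2B-A)^{-1}m\le\frac12$. For $b_-$, put $y=x-\mu$ and $z=\Sigma^{-1}y$. Then $y-m=(\Sigma+A)z-(Az+m)$, and by \eqref{eq:AB},
\begin{align*}
(y-m)^\top(\Sigma+A)^{-1}(y-m)&=y^\top\Sigma^{-1}y-z^\top Az-2m^\top z+(Az+m)^\top(\Sigma+A)^{-1}(Az+m)\\
&\le y^\top\Sigma^{-1}y+(1+2\kappa\|B\|)(z^\top Bz+1).
\end{align*}
The right side is at most the quadratic form of $b_-$ plus $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\omega\in(0,1)$ with $K_0\,\omega(1+M^2/\gamma)\le1/2$. Choose $\zeta$ as in Lemma~\ref{lem:key}, with $16\zeta^2\le\omega$ as well.

Apply the estimator of \citet{ashtiani} to the first half of the sample, and replace its output by a nearly closest member $p_0$ of $\cG$. With probability at least $1-\gamma/3$ we have $\TV(p,p_0)\le t_*/2$. Then $p$ is compatible, and (G1) and convexity give $\KL(p\Vert p_0)\le C$.

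Let $\hat\E$ be the average over the second half, and let $\hat h=-\hat\E\log p_0$. We have $\E_p(\log p_0)^2\le Cd^2$ and $N\ge d^2$. By Chebyshev's inequality, Lemma~\ref{lem:uniform} and Markov's inequality, there is a constant $C_1$ such that, except with further probability $2\gamma/3$,
\[
|h_p-\hat h|<C_1\qquad\text{and}\qquad\sup_{F\in\cF}|\E_pF-\hat\E F|<C_1\sqrt{d/N}.
\]
In Step 2 we take any compatible $q$ that satisfies these two inequalities in place of $p$. On the event just described such a $q$ exists, and both $p_0$ and $q$ can be taken from a fixed countable dense subclass of $\cG$. Off this event the output is irrelevant.

Lemma~\ref{lem:key} applies with $\Delta=2C_1\sqrt{d/N}$, and the assumption on $N$ makes its term $C\Delta^{1/M}$ at most $\omega\tau/d$. So $Q_w(g,b_f)\le w^\top Bw$ for all $w$ and every component $g$ of $p$ in cluster $f$. The same holds for the components of $q$, since for them $\Gamma(g,b_f)\preceq16\delta^2S\preceq B$. By \eqref{eq:S},
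\[
\|B\|\le1+M^2,\qquad K_0\tr B\le\tau/2,\qquad\|B\|_F\le C\tau/\sqrt d .
\]
Apply Lemma~\ref{lem:bracket} in each cluster, with $b=b_f$. Every cluster has weight in $[\pi_0,1]$ under both $p$ and $q$, so
\[
\pi_0e^{-\tau_0}q_-\le p\le\pi_0^{-1}e^{\tau_0}q_+ .
\]
The entropy of a mixture exceeds the weighted mean of its component entropies by an amount in $[0,\log M]$. Hence $|h_{q_\pm}-h_q|\le\tau_0+\log M$, while $|h_q-h_p|\le2C_1$. As $\tau_0\le K_0+\tau/2$ and $d$ is large, the first two parts of \eqref{eq:bracket} follow. The covariances of $q_\pm$ are bounded above and below by constants, so convexity and (G1) give $\KL(p\Vert q_\pm)\le\log(1/\pi_0)+C(1+\|B\|_F^2)\le C\tau^2/d$.

To prove \eqref{eq:errors}, write $\bar L(p)=-\frac1n\sum_i\log p(x_i)$. On $\cA_n$, \eqref{eq:bracket} gives
\[
\bar L(p)\le\bar L(q_-)+\tau<h_{q_-}+\epsilon-\tau\le h_p+\epsilon,
\]
and in the same way $q_+$ gives $\bar L(p)>h_p-\epsilon$. Conversely, a batch in $T^{(n)}_{\epsilon-4\tau}(p)$ lies in $\cA_n$ unless $|\bar L(q_\pm)-\bar L(p)|>\tau$ for one of the signs. Since $\E_p|\log(p/q_\pm)|\le\KL(p\Vert q_\pm)+2\le C\tau^2/d$, Markov's inequality bounds the probability of this by $C\tau/d$.
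\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bounds are Theorems~\ref{thm:lower}(a) and~\ref{thm:single}. For the upper bound, apply Theorem~\ref{thm:upper} with $\gamma=1/200$ and $\tau=\gamma\sqrt d$. Since $M\ge2$, it requires $O(d^{M+1})$ samples. It remains to bound $p(T_\epsilon(p)\setminus T_{\epsilon-4\tau}(p))$.

Let $X$ be drawn from a component $g$ of $p$. We have $p\ge\pi_0g$ and $g(p>e^\tau g)\le e^{-\tau}$. So for large $d$, $|\log p(X)-\log g(X)|\le\tau$ except with probability $e^{-\tau}$. Outside this exceptional event, membership in the set above places $-\log g(X)$ in one of two fixed intervals of length $6\tau$. This variable is a constant plus $\chi^2_d/2$, whose density is at most $1/\sqrt d$. Therefore, for large $d$,
\[
p(T_\epsilon(p)\setminus\cA_1)\le12\gamma+e^{-\tau}+C\tau/d\le0.1 .\qedhere
\]
\end{proof}

\end{document}
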